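# Global Acceleration of Smooth Games on Every Convex Spectral Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral shape $K$ defines a time scale $T(K)$ that governs first-order methods on linear games, and on nonlinear games near their equilibrium. We show that it also governs global convergence, provided $K$ contains the numerical ranges of all Jacobians of the game. For ellipses and truncated sectors, a momentum method of fractional order converges from every initial point at rate $\exp(-ct/T(K))$, which is optimal up to the absolute constant $c$. For an arbitrary convex shape, $T(K)^{1+o(1)}\log(1/\varepsilon)$ queries suffice. The methods use only evaluations of the vector field, and need no potential, splitting or zero-sum structure. As an application, the optimal power of the condition number for $n$-cyclically monotone operators is $n/(2n-2)$.

## 1 Introduction

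Training several agents at once, as in adversarial learning, amounts to finding a zero of a vector field $F$ that is not a gradient. If $F$ is strongly monotone and Lipschitz with condition number $\kappa$, extragradient needs $O(\kappa\log(1/\varepsilon))$ queries (Tseng, 1995). If $F$ is also a gradient, $O(\sqrt\kappa\log(1/\varepsilon))$ queries are enough.

Azizian et al. (2020) described the range between these cases through the *spectral shape*, a set containing the eigenvalues of the Jacobian. They obtain lower bounds from ellipses inside the shape, and upper bounds for Polyak momentum from ellipses around it. For nonlinear fields these upper bounds come from linearization, so they hold only near the solution. This leaves a question:

<p align="center"><i>Does the shape of a game determine its complexity far from the equilibrium?</i></p>

A finer analysis of Polyak momentum cannot settle it, since that method fails to accelerate globally even in convex minimization (Goujaud et al., 2023). Nesterov's argument does not apply either, since it uses function values. We give a positive answer for shapes that contain the *numerical ranges* of the Jacobians. Function values are replaced by an inequality obtained by extending the trajectory to a surface.

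**Contributions.**

**1.** We make the ellipse method global. For every ellipse and every truncated sector, we obtain the optimal linear rate, up to an absolute constant in the exponent, on all nonlinear fields of that shape (Thm. 1).

**2.** We deduce the optimal rates for $n$-cyclically monotone fields and for fields with nearly symmetric Jacobians (Cor. 1). For instance, 3-cyclic monotonicity lowers $\kappa$ to $\kappa^{3/4}$.

**3.** For every convex shape, we match the linear lower bound globally, up to a subpolynomial factor (Thm. 2).

**Organisation.** §3 defines the problem class and §4 gives lower bounds. §5 presents the method and the sharp rates, and §6 treats general shapes. Complete proofs are in the appendices.

## 2 Related work

**Matrix iteration theory.** The optimality of momentum on ellipses goes back to Niethammer and Varga (1983). After Azizian et al. (2020), Kim et al. (2022) treated cross-shaped spectra, and Shugart and Altschuler (2025) found sharp constants for the half-disc. Numerical ranges control polynomial methods for non-normal matrices (Eiermann, 1993; Beckermann, 2005) and appear in the analysis of extrapolation (Bollapragada et al., 2023). These analyses are linear or local.

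**Global acceleration for games.** Chen et al. (2017) and Lee et al. (2026) accelerate fields $F=\nabla f+S$, with $S$ monotone, using separate oracles for the two terms. The latter obtain the coefficient $\sqrt{L_f/\mu+L_S^2/\mu^2}$, where $L_f$ and $L_S$ are the Lipschitz constants of the terms. We have only an oracle for $F$. Moreover, in a sector of fixed angle, every splitting may have $L_S/\mu$ of order $\kappa$.

For convex-concave saddle problems, Podlipnova et al. (2027) determine the optimal complexity in terms of block smoothness constants, sharpening Wang and Li (2020). Their method uses the two-player zero-sum structure. Ochoa and Poveda (2021) study restarted momentum for non-potential games in continuous time.

**Frequency-domain analysis.** We work with multipliers (Zames and Falb, 1968) and with integral quadratic constraints, including the homotopy argument of Megretski and Rantzer (1997). Lessard et al. (2016) applied this framework to optimization, and Zhang et al. (2021) applied it to games. In several dimensions, the full class of Zames–Falb multipliers requires a potential (Safonov and Kulkarni, 2000). Our main ingredient is a family of non-symmetric multipliers that does not.

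We realize these multipliers as boundary operators of an elliptic equation, in the spirit of Caffarelli and Silvestre (2007). We also borrow convolution quadrature (Lubich, 1986) and warm-started inexact proximal steps (Lin et al., 2015). A recursion with subpolynomial overhead appears, for quadratic saddle problems, in Wang and Li (2020).

## 3 Setting and notation

We seek the zero $\omega^*$ of $F:\mathbb R^d\to\mathbb R^d$, whose Jacobian is $\mathbf J_F$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C$ denotes an absolute constant that may change between lines. No bound depends on $d$.

### 3.1 First-order methods

A *first-order method* queries $F$ at $\omega_0,\omega_1,\dots$. After $t$ queries, its next query $\omega_t$ and its output $\hat\omega_t$ lie in
$$\omega_0+\operatorname{Span}\{F(\omega_0),\dots,F(\omega_{t-1})\}.$$
It is *oblivious* if the coefficients are fixed in advance. Let $\mathcal P_t$ be the set of real polynomials of degree at most $t$ with $p(0)=1$. If $F(\omega)=A(\omega-\omega^*)$, induction gives $\hat\omega_t-\omega^*=p(A)(\omega_0-\omega^*)$ for some $p\in\mathcal P_t$.

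### 3.2 Problem class

A *shape* is a nonempty compact convex set $K\subset\{\Re\lambda>0\}$ that is symmetric about the real axis. We write
$$\mu=\min_{\lambda\in K}\Re\lambda,\qquad \kappa=\max_{\lambda\in K}|\lambda|/\mu .$$
Convexity and symmetry give $\mu\in K$. The numerical range of a real matrix is $W(A)=\{v^*Av: v\in\mathbb C^d,\ \|v\|=1\}$, and it satisfies $\|A\|\le2\max_{W(A)}|\lambda|$. Our problem class, over all dimensions, is
$$\mathcal F_K=\{F\in C^1:\ W(\mathbf J_F(\omega))\subset K\ \text{ for all }\omega\}.$$
Its members are Lipschitz and $\mu$-strongly monotone, so each has a unique zero. For $K=[\mu,L]$, they are the gradients of $C^2$, $L$-smooth, $\mu$-strongly convex functions.

For a normal matrix, $W(A)\subset K$ says exactly that the eigenvalues lie in $K$. Without normality, eigenvalues give no dimension-free guarantee. For example, let $\omega_0=0$ and $F(\omega)=(I-S)\omega-e_1$, where $S$ is the nilpotent forward shift. The spectrum is $\{1\}$ and $\omega^*=(1,\dots,1)$, but $\hat\omega_t$ has at most $t$ nonzero coordinates.

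### 3.3 Geometric intuition

Let $x(\theta)=\sum_kx_ke^{ik\theta}$ be a smooth nonconstant closed curve in $\mathbb R^d$, and let $g_k$ be the Fourier coefficients of $F\circ x$. Extend $x$ harmonically to a map $X$ on the unit disc. Its complex derivative $\partial X$ is holomorphic, so Stokes' formula gives
$$\frac{\sum_{k>0}k\,x_k^*g_k}{\sum_{k>0}k\|x_k\|^2}=\frac{\iint(\partial X)^*\,\mathbf J_F(X)\,\partial X}{\iint\|\partial X\|^2}\in K .$$
On average over frequencies, $F$ therefore acts on an oscillation like a number in $K$, whatever the amplitude. Appendix B proves a version of this principle for discrete, exponentially weighted trajectories.

## 4 Asymptotic convergence factor

Define
$$\rho(K)=\inf_{t\ge1}\ \inf_{p\in\mathcal P_t}\ \max_{\lambda\in K}|p(\lambda)|^{1/t},\qquad T(K)=\frac1{1-\rho(K)} .$$
The following lower bound is standard. Azizian et al. (2020) state it for oblivious methods.

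**Proposition 1.** *For every shape $K$ and every $t\ge1$, there are an affine $F\in\mathcal F_K$ with normal Jacobian and a point $\omega_0\ne\omega^*$ such that every first-order method satisfies $\|\hat\omega_t-\omega^*\|\ge\rho(K)^t\|\omega_0-\omega^*\|$.*

Thus, reducing the distance to $\omega^*$ by a factor $\varepsilon$ requires at least $(T(K)-1)\log(1/\varepsilon)$ queries.

We estimate $T(K)$ from the opening angle of $K$ at each scale. For $\varphi\in[0,\pi/2]$, set
$$\alpha(\varphi)=2-2\varphi/\pi\in[1,2].$$

**Lemma 1.** *Let $r_0\ge\dots\ge r_k=\mu$. Suppose that $\mu+r_je^{i\varphi_j}\in K$, with $\varphi_j\in[0,\pi/2]$, for every $j<k$. Then*
$$T(K)\ge\frac12\Big(\frac\pi4\Big)^k\prod_{j=0}^{k-1}\Big(\frac{r_j}{r_{j+1}}\Big)^{1/\alpha(\varphi_j)} .$$

## 5 Global acceleration in games

### 5.1 Rounded sectors and solvers

We work with the monotone field $G=F-\mu\,\mathrm{Id}$ and with the *rounded sectors*
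$$S(\varphi,\delta)=\Big\{\lambda:\ \Re\lambda\ge0,\quad \cos\varphi\,|\Im\lambda|\le(\sin\varphi+p)\Re\lambda+\frac\delta p\ \ \text{for all }p\in(0,1]\Big\}.$$
These sets are convex and contain $0$. Let $\mathcal G(\varphi,\delta)$ be the class of Lipschitz $C^1$ fields whose Jacobians all have numerical range in $S(\varphi,\delta)$.

The absolute constants $B\ge8$, $\sigma\in(0,1/4]$ and $a_0,\eta,c_0\in(0,1)$ below are fixed in Appendix C.

**Definition 1.** An *$r$-solver* for $G$ takes a center $y$ and a starting point $u$. It returns a pair $(x,G(x))$ such that
$$\|G(x)+r(x-y)\|\le\sigma r\|u-x^*\|,$$
where $x^*$ is the solution of $G(x^*)+r(x^*-y)=0$.

By strong monotonicity, the output satisfies $\|x-x^*\|\le\sigma\|u-x^*\|$.

If the numerical ranges lie in $\{\Re\lambda\ge0,\ |\lambda|\le R\}$, there is an $R$-solver that uses $O(1)$ queries. Indeed, $G+R(\cdot-y)$ is $R$-strongly monotone and $3R$-Lipschitz, so gradient steps of size $1/(9R)$ contract by $\sqrt{8/9}$. We call this the *basic solver*.

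### 5.2 Fractional momentum

Our method uses an $R$-solver to solve the problem with a smaller parameter $r$. Let $0<r\le\delta\le c_0R$, $\alpha=\alpha(\varphi)$ and $\beta=(\delta/(\eta R))^{1/\alpha}$. For $\gamma\in(0,\beta]$, define, with principal powers,
$$Q_0(s)=\frac{s+\beta}{s+\gamma},\qquad Q_1(s)=\frac{s+a_0}{s+B\beta},\qquad Q_2=1+\Big(\frac{B\beta}{a_0}Q_1\Big)^{1/8},\qquad \Phi=\frac{Q_0Q_1^\alpha}{Q_2},$$
$$H(w)=\sum_{k\ge0}h_kw^k=\frac1{\Phi(1)}\,\Phi\Big(\frac{1-e^{-\gamma}w}{1+e^{-\gamma}w}\Big).\tag{1}$$
Choose $\gamma$ so that $H(1)=R/r$. Given $(y,u)$, set $g_t=r(y-u)$ for $t<0$. For $t\ge0$, iterate
$$y_t=y-\frac1R\sum_{k\ge1}h_kg_{t-k},\qquad (x_t,g_t)=\operatorname{Solve}_R\Big(y_t,\ y_t-\frac{g_{t-1}}R\Big).\tag{2}$$
The tail of the sum is explicit because $\sum_kh_k=R/r$.

At intermediate frequencies, $H$ behaves like a multiple of $(1-w)^{-\alpha}$. The method thus integrates the field $\alpha$ times: once for a half-plane, like the proximal point method, and twice for a segment, like momentum.

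**Proposition 2.** *Such a $\gamma$ exists and satisfies $\gamma\asymp\frac r\delta\big(\frac\delta R\big)^{1/\alpha}$. For every $G\in\mathcal G(\varphi,\delta)$, every $R$-solver and all $y,u$, the iterates (2) satisfy*
$$\|G(x_t)+r(x_t-y)\|\le C(R/r)^3e^{-\gamma t}\,r\|u-x^*\| .$$

### 5.3 Ellipses and sectors

Let $E(a,b,c)$ be the filled ellipse with center $c$, real semi-axis $a<c$ and imaginary semi-axis $b$. Segments are allowed, and here $\mu=c-a$. For $0<\mu\le L$, $0\le b\le L$ and $\varphi\in[0,\pi/2]$, define the *truncated sector*
$$\Sigma(\mu,L,\varphi,b)=\{\lambda:\ \Re\lambda\ge\mu,\ \ |\lambda|\le L,\ \ \cos\varphi\,|\Im\lambda|\le\sin\varphi\,\Re\lambda+b\}.$$

**Theorem 1.** *Let $K$ be an ellipse or a truncated sector. There is an oblivious first-order method such that, for all $F\in\mathcal F_K$, all $\omega_0$ and all $t$,*
$$\|\hat\omega_t-\omega^*\|\le C\kappa^3\exp\Big(-\frac{t}{C\,T(K)}\Big)\|\omega_0-\omega^*\| .$$
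*Moreover, with $\bar b=\max(\mu,b)$,*
$$T(E(a,b,c))\asymp\sqrt{\frac c\mu}+\frac b\mu,\qquad T(\Sigma(\mu,L,\varphi,b))\asymp\frac{\bar b}\mu\Big(\frac L{\bar b}\Big)^{\frac{\pi}{2(\pi-\varphi)}} .\tag{3}$$

In particular, on an ellipse with real axis $[\mu,L]$, the accelerated time scale $\sqrt{L/\mu}$ persists globally as long as $b\lesssim\sqrt{\mu L}$. This is the threshold that Azizian et al. (2020) found for local convergence.

Recall that $F$ is *$n$-cyclically monotone* if $\sum_{k=1}^n\langle F(z_k),z_k-z_{k+1}\rangle\ge0$ whenever $z_{n+1}=z_1$. For $n=2$ this is monotonicity. Gradients of convex functions satisfy it for every $n$.

**Corollary 1.** *Consider $C^1$, $\mu$-strongly monotone, $L$-Lipschitz fields, with $L\ge2\mu$ and $\varepsilon\le\mu/L$. Up to absolute constants, the optimal number of queries for a first-order method to reduce the distance to $\omega^*$ by a factor $\varepsilon$ is:*

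*(i) $(L/\mu)^{\frac n{2n-2}}\log(1/\varepsilon)$ for $n$-cyclically monotone fields, $n\ge2$;*

*(ii) $\big(\sqrt{L/\mu}+\sqrt{Lb}/\mu\big)\log(1/\varepsilon)$ for fields with $\frac12\|\mathbf J_F-\mathbf J_F^\top\|\le b\le L$ everywhere.*

For fixed $n\ge3$, we know of no earlier bound better than $O((L/\mu)\log(1/\varepsilon))$. For saddle fields with equal constants for the two players, the order in (ii) is that of Podlipnova et al. (2027). Here it holds for any number of players and for general-sum losses.

## 6 Beyond ellipses and sectors

A general shape may have a different angle at every scale, so no single rounded sector need fit it. However, Prop. 2 turns a solver into another solver. We can therefore apply it recursively, with a new angle at each level, and compare the resulting cost with Lem. 1.

**Theorem 2.** *Let $K$ be any shape, and let $\ell=2+\log T(K)$. There is an oblivious first-order method such that, for all $F\in\mathcal F_K$, all $\omega_0$ and all $t$,*
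$$\|\hat\omega_t-\omega^*\|\le4e^{-t/\widetilde T}\|\omega_0-\omega^*\|,\qquad \widetilde T=T(K)\,e^{C\sqrt{\ell\log\ell}} .$$

With Prop. 1, this shows that the global complexity of $\mathcal F_K$ is $T(K)^{1+o(1)}\log(1/\varepsilon)$ for $\varepsilon\le1/2$, uniformly over shapes as $T(K)\to\infty$.

## 7 Conclusion

On every convex shape, nonlinear games are as easy as linear ones up to a subpolynomial factor. On ellipses and sectors, the loss in the rate is an absolute constant. Some loss is unavoidable, already for real segments (Drori and Taylor, 2022).

We do not know whether a constant suffices for every shape. Our constants are large, and our bounds count queries only, since the method (2) stores its whole history. A short-memory version is left for future work.

## References

- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.
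- B. Beckermann. Image numérique, GMRES et polynômes de Faber. *C. R. Math.*, 2005.
- R. Bollapragada, D. Scieur, A. d'Aspremont. Nonlinear acceleration of momentum and primal-dual algorithms. *Math. Program.*, 2023.
- L. Caffarelli, L. Silvestre. An extension problem related to the fractional Laplacian. *Comm. PDE*, 2007.
- Y. Chen, G. Lan, Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Math. Program.*, 2017.
- Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.
- M. Eiermann. Fields of values and iterative methods. *Linear Algebra Appl.*, 1993.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. Preprint, 2023.
- J. L. Kim, G. Gidel, A. Kyrillidis, F. Pedregosa. When is momentum extragradient optimal? A polynomial-based analysis. arXiv:2211.04659, 2022.
- J. Lee, E. K. Ryu, C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.
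- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
- C. Lubich. Discretized fractional calculus. *SIAM J. Math. Anal.*, 1986.
- A. Megretski, A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 1997.
- W. Niethammer, R. S. Varga. The analysis of $k$-step iterative methods for linear systems from summability theory. *Numer. Math.*, 1983.
- D. E. Ochoa, J. I. Poveda. Momentum-based Nash set seeking over networks via multi-time scale hybrid dynamic inclusions. arXiv:2110.07269, 2021.
- I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2027.
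- M. G. Safonov, V. V. Kulkarni. Zames–Falb multipliers for MIMO nonlinearities. *Int. J. Robust Nonlinear Control*, 2000.
- H. Shugart, J. M. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.
- P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.*, 1995.
- Y. Wang, J. Li. Improved algorithms for convex-concave minimax optimization. *NeurIPS*, 2020.
- G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.
- G. Zhang, X. Bao, L. Lessard, R. Grosse. A unified analysis of first-order methods for smooth games via integral quadratic constraints. *JMLR*, 2021.

## A Proofs of the lower bounds

**Proof of Prop. 1.** The integral $\int|p|^2d\nu$ is convex in $p\in\mathcal P_t$. It is affine and continuous in $\nu$ on the weak-$*$ compact set of probability measures on $K$. By the minimax theorem, some $\nu$ satisfies $\int|p|^2d\nu\ge\rho(K)^{2t}$ for all $p\in\mathcal P_t$.

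Only finitely many moments of $\nu$ are involved. By Carathéodory's theorem, we may assume that $\nu$ has finitely many atoms $\lambda_j$, with masses $\nu_j$. Take $F(\omega)=A\omega$, where
$$A=\bigoplus_j\begin{pmatrix}\Re\lambda_j&-\Im\lambda_j\\ \Im\lambda_j&\Re\lambda_j\end{pmatrix},\qquad\omega_0=\bigoplus_j\begin{pmatrix}\sqrt{\nu_j}\\0\end{pmatrix}.$$
Then $A$ is normal, $W(A)\subset K$, $\|\omega_0\|=1$ and $\|p(A)\omega_0\|^2=\int|p|^2d\nu$. ∎

**Proof of Lem. 1.** Fix $p\in\mathcal P_t$ and set
$$v(z)=\frac1t\log^+\frac{|p(\mu+z)|}{\max_K|p|},\qquad v^*(r)=\max_{|z|\le r}v(z).$$
The function $v$ is subharmonic and vanishes on the segments $[0,r_je^{\pm i\varphi_j}]$. Bernstein's inequality states that a polynomial of degree at most $t$, bounded by $1$ on $[-1,1]$, is bounded at $\zeta$ by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^t$. Applied to the segment $[0,r_0e^{i\varphi_0}]$, it gives $v^*(r_0)\le\log(3+\sqrt{10})<2$.

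The two segments of length $r_j$ cut the disc $|z|<r_j$ into at most two sectors, each of opening at most $\pi\alpha(\varphi_j)$. In a sector of radius $r$ and opening $\vartheta$, the harmonic measure of the arc at $z$ is at most $\frac4\pi\arctan\big((|z|/r)^{\pi/\vartheta}\big)$, as one sees by mapping the sector to a half-disc. The maximum principle gives
$$v^*(r_{j+1})\le\frac4\pi\Big(\frac{r_{j+1}}{r_j}\Big)^{1/\alpha(\varphi_j)}v^*(r_j).$$
Finally, $-\frac1t\log\max_K|p|\le v(-\mu)\le v^*(\mu)$. Take the supremum over $p$ and $t$, and use $1-\rho\le-\log\rho$. ∎

## B Multipliers for fields without a potential

Fix $\varphi$, $\delta$ and $0<\gamma\le\beta\le1$. For a frequency $\xi$, write
$$\xi_\gamma=\sqrt{\xi^2+\gamma^2},\qquad\xi_\beta=\sqrt{\xi^2+\beta^2}.$$
We identify a symbol with its Fourier multiplier. Thus $\partial_t$ has symbol $i\xi$, and the unit delay on sequences has symbol $e^{-i\theta}$. Every symbol takes conjugate values at opposite frequencies, so we state estimates only for nonnegative frequencies. For a curve or a sequence $x$, set
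$$G^\gamma[x](t)=e^{\gamma t}G(e^{-\gamma t}x(t)).$$

### B.1 Continuous time

**Lemma 2.** *There are symbols $M$ and $N\ge0$ such that every $G\in\mathcal G(\varphi,\delta)$ with $G(0)=0$ satisfies*
$$\langle G^\gamma[x],Mx\rangle_{L^2}+\langle x,Nx\rangle_{L^2}\ge0\qquad\text{for all }x\in H^1(\mathbb R;\mathbb R^d).\tag{4}$$
*For $\xi\ge0$, these symbols satisfy:*

*(a) $\Re M\ge\beta$ and $0\le\Im M\le\xi$;*

*(b) $|M-\xi_\beta e^{i(\pi/2-\varphi)}|\lesssim\xi_\beta(\beta/\xi_\beta)^{1/8}$;*

*(c) $N\lesssim\delta\,\xi_\gamma^2\,\beta^{-3/4}\xi_\beta^{-1/4}$.*

*In particular, (a) and (b) give $|M|\asymp\xi_\beta$.*

**Proof.** *Construction.* Write $c_\varphi=\cos\varphi$. For $0<s\le1/\beta$, define
$$p(s)=(\beta s)^{1/4},\qquad P(s)=\sin\varphi+p(s),\qquad k(s)=\sqrt{c_\varphi^2\gamma^2+P(s)^2\xi_\gamma^2}\le3\xi_\gamma .$$
Solve backwards in $s$ the Riccati equation
$$PU'=U^2-k^2,\qquad U(1/\beta)=-ic_\varphi\xi .\tag{5}$$
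With $U=U_1+iU_2$, it gives
$$PU_1'=U_1^2-U_2^2-k^2,\qquad PU_2'=2U_1U_2,\qquad P(|U|^2)'=2U_1(|U|^2-k^2).$$
By the first identity, $U_1'<0$ at every zero of $U_1$, so $U_1\ge0$ for $s\le1/\beta$. The second then gives $-c_\varphi\xi\le U_2\le0$ for $\xi\ge0$. The third gives $|U|\le3\xi_\gamma$, since a larger value would persist up to $s=1/\beta$. Hence $U$ exists on $(0,1/\beta]$. It extends continuously to $0$ because $1/P$ is integrable.

Define
$$f(s)=\exp\Big(-\int_0^s\frac{U+c_\varphi\gamma}P\Big),\qquad M=U(0)+ic_\varphi\xi+\beta,\qquad N=\delta\int_0^{1/\beta}\frac{|f'|^2+\xi_\gamma^2|f|^2}{p}\,ds .$$
The bounds on $U$ prove (a). They also give $|f|\le1$ and $|f'|\le4\xi_\gamma/p$.

*Proof of (b).* If $\xi\le\beta$, both terms on the left are $O(\beta)$. Otherwise, let $s_1=(\beta\xi)^{-1/2}$ and $k_1=k(s_1)$, so that $p(s_1)=(\beta/\xi)^{1/8}$. On $(0,s_1]$ we have
$$P(U-k_1)'=(U+k_1)(U-k_1)+(k_1^2-k^2).$$
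There, $\Re(U+k_1)\ge k_1\ge P\xi$ and $0\le k_1-k\le p(s_1)\xi_\gamma$. Variation of constants gives
$$|U(0)-k_1|\le6\xi_\gamma e^{-\xi s_1}+\sup_{(0,s_1]}\frac{k_1^2-k^2}{k_1}\le6\xi_\gamma e^{-\sqrt{\xi/\beta}}+2p(s_1)\xi_\gamma .$$
Also $|k_1-\xi\sin\varphi|\le2\gamma+p(s_1)\xi_\gamma$ and $|\xi_\beta-\xi|\le\beta$. All these errors are $O(\xi(\beta/\xi)^{1/8})$, which proves (b).

*Proof of (c).* Let $s_2=1/\max(\beta,\xi)\asymp1/\xi_\beta$. The contribution of $(0,s_2]$ to $N$ is at most
$$17\delta\xi_\gamma^2\int_0^{s_2}p^{-3}\lesssim\delta\xi_\gamma^2\beta^{-3/4}\xi_\beta^{-1/4}.$$
There is a further contribution only if $\xi>\beta$. Equation (5) implies
$$-(U_1|f|^2)'=P(|f'|^2+\xi_\gamma^2|f|^2).$$
Since $1/p\le P/p(s_2)^2$ for $s\ge s_2$, this contribution is at most
$$\delta(\xi/\beta)^{1/2}U_1(0)\lesssim\delta\xi^{3/2}\beta^{-1/2}\le\delta\xi^{7/4}\beta^{-3/4}.$$

*Proof of (4).* We have $|M|\lesssim1+|\xi|$, $N$ grows at most quadratically, and $G^\gamma$ is Lipschitz on $L^2$. By density, we may therefore assume that $\hat x$ has compact support.

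Let $X(\cdot,s)$ be the real function with Fourier transform $f(s,\xi)\hat x(\xi)$. Put
$$Y=G^\gamma[X],\qquad z_1=\partial_sX,\qquad z_2=(\partial_t-\gamma)X,\qquad V=c_\varphi z_2-Pz_1 .$$
With $J=\mathbf J_G(e^{-\gamma t}X)$, the chain rule gives $\partial_sY=Jz_1$ and $(\partial_t-\gamma)Y=Jz_2$.

The transform of $V$ is $(U+ic_\varphi\xi)f\hat x$. So $V=0$ at $s=1/\beta$, while $V\to(M-\beta)x$ and $Y\to G^\gamma[x]$ in $L^2$ as $s\to0$. Moreover,
$$\partial_sV=(\partial_t+\gamma)(Pz_2+c_\varphi z_1).$$
Indeed, by (5), both sides have transform $-\big[P\xi_\gamma^2+c_\varphi(\gamma+i\xi)(U+c_\varphi\gamma)/P\big]f\hat x$.

Set $z=z_1+iz_2$ and integrate by parts in $t$:
$$\begin{aligned}\frac d{ds}\langle Y,V\rangle&=\langle Jz_1,c_\varphi z_2-Pz_1\rangle-\langle Jz_2,Pz_2+c_\varphi z_1\rangle\\&=-\int\big[P\,\Re(z^*Jz)+c_\varphi\Im(z^*Jz)\big]dt\ \le\ \frac\delta p\big(\|z_1\|^2+\|z_2\|^2\big).\end{aligned}$$
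The last step is the assumption $W(J)\subset S(\varphi,\delta)$. Integrating in $s$ gives
$$-\langle G^\gamma[x],(M-\beta)x\rangle\le\langle x,Nx\rangle .$$
Monotonicity gives $\langle G^\gamma[x],x\rangle\ge0$, and (4) follows. ∎

### B.2 Discrete time

An algorithm knows $G$ only at its query points. The next lemma uses monotonicity to remove all other values of $G$ from (4).

**Lemma 3.** *There are $2\pi$-periodic symbols $m$ and $n\ge0$ such that every $G\in\mathcal G(\varphi,\delta)$ with $G(0)=0$ satisfies*
$$\langle G^\gamma[x],mx\rangle_{\ell^2}+\langle x,nx\rangle_{\ell^2}\ge0\qquad\text{for all }x\in\ell^2(\mathbb Z;\mathbb R^d).\tag{6}$$
*For $\theta\in[0,\pi]$ and an absolute constant $C_1\ge1$,*
$$|m|\asymp\theta_\beta,\qquad\Re m\gtrsim\beta+\theta_\beta^2,\qquad n\lesssim\delta\theta_\gamma^2\beta^{-3/4}\theta_\beta^{-1/4},\tag{7}$$
$$\arg m\ge\max\Big\{0,\ \frac\pi2-\varphi-C_1(\beta/\theta_\beta)^{1/8}\Big\}-C_1\theta_\gamma .\tag{8}$$

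**Proof.** Let $\chi(t)=e^{\gamma t}\mathbf 1_{[0,1)}(t)$ and $\bar x(t)=\sum_jx_j\chi(t-j)$. Then $G^\gamma[\bar x](t)=\sum_jG^\gamma[x]_j\,\chi(t-j)$.

Put $y=(1+M)^{-1}\bar x$, which lies in $H^1$ and satisfies $\bar x-y=My$. Monotonicity and (4) give
$$\langle G^\gamma[\bar x],My\rangle\ge\langle G^\gamma[y],My\rangle\ge-\langle y,Ny\rangle .$$
By Plancherel's theorem, this is (6) with
$$m(\theta)=\sum_{j\in\mathbb Z}w_j\frac M{1+M}(\theta+2\pi j),\qquad n(\theta)=\sum_{j\in\mathbb Z}w_j\frac N{|1+M|^2}(\theta+2\pi j),$$
$$w_j=|\hat\chi(\theta+2\pi j)|^2=\frac{|e^{\gamma-i\theta}-1|^2}{\gamma^2+(\theta+2\pi j)^2}.$$
We have $w_0\asymp1$, and $w_j\lesssim\theta_\gamma^2/j^2$ for $j\ne0$. For $j\ne0$, Lem. 2 also gives $N/|1+M|^2\lesssim\delta\beta^{-3/4}$ at $\theta+2\pi j$. Together with (c) for $j=0$, this proves the bound on $n$.

Next, $|M/(1+M)|\le1$ and
$$\Re\frac M{1+M}=\frac{\Re M+|M|^2}{|1+M|^2}>0 .$$
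Let $m_0$ be the term $j=0$ of $m$. Then
$$|m_0|\asymp\theta_\beta,\qquad \Re m\ge\Re m_0\gtrsim\beta+\theta_\beta^2,\qquad |m-m_0|\lesssim\theta_\gamma^2 .$$
Hence $|m|\lesssim\theta_\beta$ and $|m_0|\le|m|+C\theta_\gamma^2\lesssim|m|$. This proves (7).

Finally, $m=m_0(1+O(\theta_\gamma))$, and by (a),
$$\arg m_0=\arg M-\arg(1+M)\ge\arg M-\theta .$$
By (a) and (b), $\arg M\ge\max\{0,\ \pi/2-\varphi-C(\beta/\theta_\beta)^{1/8}\}$. This gives (8). When one of these relative errors is not small, the corresponding bound on the argument is trivial, since all the arguments lie in $(-\pi/2,\pi/2)$. ∎

## C Proofs of the accelerated rates

### C.1 The filter

The map $w\mapsto(1-e^{-\gamma}w)/(1+e^{-\gamma}w)$ sends the disc $|w|\le e^\gamma$ to the closed right half-plane, including $\infty$. On that set, $\Re Q_1>0$ and $\Re Q_2\ge1$. Thus $H$ is analytic near this disc, its coefficients are real, and $h_0=1$. We write $H_\gamma(\theta)=H(e^{\gamma-i\theta})$.

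**Lemma 4.** *There are absolute constants $B\ge8$ and $a_0\in(0,1)$ with the following property. If $0<\gamma\le\beta\le a_0/B$, then for all $\theta\in[0,\pi]$,*
$$H(1)\asymp\frac{\beta^{1-\alpha}}\gamma,\qquad|H_\gamma|\asymp\frac{\theta_\beta^{1-\alpha}}{\theta_\gamma},\qquad\frac{\Re(mH_\gamma)}{|mH_\gamma|}\gtrsim\tau:=\frac{\theta_\gamma}{\theta_\beta}\Big(\frac\beta{\theta_\beta}\Big)^{1/8}+\theta_\gamma .$$

**Proof.** Choose $B\ge8$ with $\frac\pi{52}(B/9)^{1/8}\ge C_1+2$. Let $\theta_1=1/(24C_1)$. The constant $a_0\le\theta_1$ is fixed in Case 1 below. Write $\beta'=B\beta$ and $\nu=\tan(\theta/2)\ge\theta/2$.

*Moduli.* We have $H_\gamma(\theta)=\Phi(i\nu)/\Phi(1)$ and $H(1)=\Phi(\tanh(\gamma/2))/\Phi(1)$. On the right half-plane, $|Q_1|\le a_0/\beta'$, so $1\le|Q_2|\le2$. Also $\Phi(1)\asymp1$.

At $s=i\nu$, we have $|Q_0|\asymp\theta_\beta/\theta_\gamma$ and $|Q_1|\asymp1/\theta_\beta$. At $s=\tanh(\gamma/2)$, we have $Q_0\asymp\beta/\gamma$ and $Q_1\asymp1/\beta$. This proves the first two claims.

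*Phases.* Let $\chi_j=-\arg Q_j(i\nu)\ge0$. Then
$$\chi_0=\frac\pi2-\arctan\frac\gamma\nu-\arctan\frac\nu\beta,\qquad\chi_1=\frac\pi2-\zeta,\qquad\text{where }\ \zeta=\arctan\frac{\beta'}\nu+\arctan\frac\nu{a_0}.$$
Set $\varrho=(\beta'/(\nu+\beta'))^{1/8}\le|Q_2-1|$. Since $\sin\chi_2=|Q_2-1|\sin(\chi_1/8)/|Q_2|$, we have
$$\varrho\chi_1/26\le\chi_2\le\chi_1/8 .$$
An argument of $mH_\gamma$ is
$$\psi=\arg m-\chi_0-\alpha\chi_1+\chi_2 .$$
It suffices to prove that $\pi/2-\psi\gtrsim1$ and $\pi/2+\psi\gtrsim\tau$.

For the first bound, use $\psi\le\arg m-\frac78\chi_1$. If $\chi_1\ge\pi/4$, we are done. Otherwise $\zeta\ge\pi/4$, so $\nu\le3\beta'$ or $\nu\ge a_0/3$. In both cases, (7) gives $\cos\arg m\gtrsim\beta/\theta_\beta+\theta_\beta\gtrsim1$.

For the second bound, we distinguish three cases.

*Case 1: $\theta\ge\theta_1$.* By (7), $\pi/2+\arg m\ge c_1$ for an absolute constant $c_1>0$ that does not depend on $a_0$. Moreover,
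$$\chi_0+\alpha\chi_1\le(\beta+2a_0)/\nu\le6a_0/\theta_1 .$$
Fix $a_0$ so that this is at most $c_1/2$. Then $\pi/2+\psi\ge c_1/2\gtrsim\tau$.

*Case 2: $\theta\le\theta_1$ and $\nu\le\beta'/8$.* Here $\alpha\chi_1\le2\nu/\beta'\le\frac14\min(1,\nu/\beta)$. Using (8) and $\arctan x\ge\frac\pi4\min(1,x)$, we get
$$\frac\pi2+\psi\ge\arctan\frac\gamma\nu+\frac12\min\Big(1,\frac\nu\beta\Big)-C_1\theta_\gamma\ge\frac16\min\Big(1,\frac{\theta_\gamma}\beta\Big)-C_1\theta_\gamma .$$
The last step holds because either $\nu\le\gamma$ or $\theta_\gamma\le3\nu$. Both $\theta_\gamma$ and $\beta$ are at most $1/(12C_1)$. So the right side is at least $\frac1{12}\min(1,\theta_\gamma/\beta)\gtrsim\tau$.

*Case 3: $\theta\le\theta_1$ and $\nu\ge\beta'/8$.* Here $\beta\le\nu\le\theta_\beta\le3\nu$ and $\chi_0\le\beta/\nu\le(\beta/\nu)^{1/8}$. Since $\pi-\varphi=\alpha\pi/2$, (8) gives
$$\frac\pi2+\psi\ge\zeta+\chi_2-(C_1+1)(\beta/\nu)^{1/8}-3C_1\nu .$$
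By the choices of $B$ and $\theta_1$,
$$\frac\zeta2+\chi_2\ge\frac{\varrho(\zeta+\chi_1)}{26}=\frac{\pi\varrho}{52}\ge(C_1+2)\Big(\frac\beta\nu\Big)^{1/8},\qquad\frac\zeta2\ge\frac\pi8\min\Big(1,\frac\nu{a_0}\Big)\ge(3C_1+1)\nu .$$
Hence $\pi/2+\psi\ge(\beta/\nu)^{1/8}+\nu\gtrsim\tau$. ∎

### C.2 Proof of Prop. 2

Dividing $G$, $r$ and $\delta$ by $R$, we assume that $R=1$. Then $\delta=\eta\beta^\alpha$.

**Step 1: parameters.** Set $c_0=\eta(a_0/B)^2$, which ensures $\beta\le a_0/B$. The constants in Lem. 3 and Lem. 4 do not depend on $\eta$.

The value $H(1)$ is continuous in $\gamma$ and tends to infinity as $\gamma\to0$. At $\gamma=\beta$, it is at most $C\eta/\delta$, which is at most $1/r$ for small $\eta$. So some $\gamma\in(0,\beta]$ gives $H(1)=1/r$. For this $\gamma$,
$$\gamma\asymp r\beta^{1-\alpha},\qquad \beta\ge\gamma\gtrsim r,\qquad\sup|H_\gamma|\lesssim1/r .\tag{9}$$

By (7) and Lem. 4, $\Re(mH_\gamma)\gtrsim\theta_\gamma|mH_\gamma|\asymp\theta_\beta^{2-\alpha}\gtrsim\theta_\beta^2$. Also,
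$$\frac{n|H_\gamma|^2}{|mH_\gamma|}\lesssim\eta\,\frac{\theta_\gamma}{\theta_\beta}\Big(\frac\beta{\theta_\beta}\Big)^{\alpha-3/4}\le\eta\tau .$$
We fix $\eta$ small enough that
$$\Re(mH_\gamma)-3n|H_\gamma|^2\gtrsim\theta_\beta^2 .\tag{10}$$
With $\eta$ fixed, (9) gives $\gamma\asymp(r/\delta)\delta^{1/\alpha}$, as claimed. Note also that $n\lesssim\delta\beta^{-3/4}\le1$.

**Step 2: errors of the solver.** Let $e_t=x_t-y_t+g_t$ be the residual of the $t$-th call. Let $u_t=y_t-g_{t-1}$ be its starting point and $\bar x_t$ its exact solution. Then $\|x_t-\bar x_t\|\le\|e_t\|$ and $u_t-x_t=g_t-g_{t-1}-e_t$. Therefore
$$\|e_t\|\le\sigma\|u_t-\bar x_t\|\le\sigma\big(\|g_t-g_{t-1}\|+2\|e_t\|\big).$$
So $e_t=E_t(g_t-g_{t-1})$ for some matrices with $\|E_t\|\le2\sigma\le1/2$. We keep these matrices fixed from now on.

Since $\sum_kh_k=1/r$, we have $x^*=y-\sum_kh_kG(x^*)$. Subtract $x^*$ from all points, including $u$, and subtract $G(x^*)$ from all values of $G$. Now $G(0)=0$, $g_t=-ru$ for $t<0$, and
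$$x_t=-\sum_{k\ge0}h_kg_{t-k}+e_t\qquad(t\ge0).$$

For a sequence $z$ indexed by $t\ge0$ and extended by zero, define
$$(\Psi z)_t=\sum_{k=0}^th_ke^{\gamma k}G^\gamma[z]_{t-k}-E_t\big(G^\gamma[z]_t-e^\gamma G^\gamma[z]_{t-1}\big).$$
The weighted trajectory $z^0_t=e^{\gamma t}x_t$ solves $z^0+\Psi z^0=v^0$, where
$$v^0_t=re^{\gamma t}\Big(\sum_{k>t}h_k\Big)u+\mathbf 1_{t=0}\,rE_0u .$$
The tail sums have generating function $(H(1)-H(w))/(1-w)$. By (9), this function is $O(1/(r\gamma))$ on $|w|=e^\gamma$. Parseval's identity gives
$$\|v^0\|_{\ell^2}\lesssim\|u\|/\gamma .\tag{11}$$

**Step 3: an a priori bound.** Let $\lambda\in[0,1]$, $z\in\ell^2$, $v=z+\lambda\Psi z$ and $g=\lambda G^\gamma[z]$. Let $\mathcal E=\|\theta_\beta g\|$, where $\theta_\beta$ acts as a multiplier on $[-\pi,\pi]$. Then
$$z=-H_\gamma g+e+v,\qquad \|e\|\le2\sigma\|(1-e^{\gamma-i\theta})g\|\lesssim\sigma\mathcal E .$$
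Since $\lambda G\in\mathcal G(\varphi,\delta)$, inequality (6) applies and yields
$$\langle g,mH_\gamma g\rangle-3\langle H_\gamma g,nH_\gamma g\rangle\le\langle g,m(e+v)\rangle+3\langle e,ne\rangle+3\langle v,nv\rangle .$$
By (7) and (10),
$$\mathcal E^2\lesssim\mathcal E(\sigma\mathcal E+\|v\|)+\sigma^2\mathcal E^2+\|v\|^2 .$$
We fix $\sigma$ small enough to conclude that $\mathcal E\lesssim\|v\|$. With (9), this gives
$$\|g\|\lesssim\|v\|/\beta,\qquad\|z\|\le\Gamma\|v\|,\qquad\text{where }\ \Gamma=C/(r\beta)\ge1 .\tag{12}$$

**Step 4: the weighted trajectory is in $\ell^2$.** We use the homotopy argument of Megretski and Rantzer (1997). Let $\|\cdot\|_t$ be the $\ell^2$ norm on $\{0,\dots,t\}$. The map $\Psi$ is causal, and $\|\Psi z\|_t\le\Lambda\|z\|_t$ for some finite $\Lambda>0$ and all $z,t$. Call $\lambda\in[0,1]$ *good* if
$$\|z\|_t\le\Gamma\|z+\lambda\Psi z\|_t\qquad\text{for all sequences }z\text{ and all }t .$$
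Clearly $0$ is good. Suppose that $\lambda$ is good and that $\lambda'\in[0,1]$ satisfies $|\lambda'-\lambda|\le1/(2\Gamma\Lambda)$. Then
$$\|z\|_t\le2\Gamma\|z+\lambda'\Psi z\|_t\qquad\text{for all }z\text{ and }t .\tag{13}$$

Given $z$ and $t$, redefine $z_j$ for $j>t$, one index at a time, so that $(z+\lambda'\Psi z)_j=0$. Each step requires solving an equation
$$z_j+(I-E_j)\widetilde G(z_j)=q,\qquad \widetilde G=\lambda'e^{\gamma j}G(e^{-\gamma j}\,\cdot),$$
where $q$ depends only on earlier terms. The field $\widetilde G$ is monotone and Lipschitz. So $w=z_j+\widetilde G(z_j)$ is a bijective change of variable, and $\widetilde G(z_j)$ is a 1-Lipschitz function of $w$. The equation becomes $w=q+E_j\widetilde G(z_j)$, whose right side is a contraction in $w$. It therefore has a solution.

By (13), the redefined sequence is in $\ell^2$. Applying (12) to it shows that $\lambda'$ is good. After finitely many such steps, $\lambda=1$ is good. Hence $z^0\in\ell^2$.

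**Step 5: conclusion.** By (9), (11) and (12),
$$\|g_t+rx_t\|\lesssim\frac{e^{-\gamma t}\|u\|}{\beta\gamma}\lesssim r^{-2}e^{-\gamma t}\|u\| .$$
Undoing the translation and the scaling proves the proposition. ∎

### C.3 Proof of Thm. 1

Translate so that $\omega_0=0$, and let $G=F-\mu\,\mathrm{Id}$. With $y=0$ and $r=\mu$, the equation in Def. 1 is $F(x)=0$.

Suppose that $K-\mu\subset S(\varphi,\delta)\cap\{|\lambda|\le L'\}$, where $\mu\le\delta\le L'\lesssim\kappa\mu$. Run (2) from $u=0$, using the basic solver with $R=L'/c_0$. Each iteration costs $O(1)$ queries. Every point is a fixed linear combination of earlier values of $G$, and hence of earlier values of $F$. So this is an oblivious first-order method. Let it output its last completed iterate, or $\omega_0$ if there is none. Prop. 2 and strong monotonicity give
$$\|\hat\omega_t-\omega^*\|\le C\kappa^3e^{-t/(C\Theta)}\|\omega_0-\omega^*\|,\qquad\Theta=\frac\delta\mu\Big(\frac{L'}\delta\Big)^{1/\alpha(\varphi)}\ge1 .$$
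Letting $t\to\infty$ in Prop. 1 shows that $T(K)\lesssim\Theta$. Let $T_0$ denote the relevant expression in (3). It remains to choose the parameters so that $\Theta\lesssim T_0\lesssim T(K)$.

**Ellipses.** Take $\varphi=0$, $L'=2a+b+\mu$ and $\delta=\min(L',\mu+b^2/a)$, with $\delta=L'$ if $a=0$.

If $\delta=L'$, the inclusion in $S(0,\delta)$ follows from $|\Im\lambda|\le b$. Otherwise, every $\lambda\in K-\mu$ satisfies $(\Im\lambda)^2\le(2b^2/a)\Re\lambda$. Hence $|\Im\lambda|\le p\Re\lambda+b^2/(2ap)$ for all $p>0$, and the inclusion holds again.

If $a\le\max(b,\mu)$, then $L'\delta\le L'^2\lesssim b^2+\mu c$. Otherwise $L'\le4a$, and $L'\delta\le4(a\mu+b^2)$. In both cases, $\Theta=\sqrt{L'\delta}/\mu\lesssim T_0$.

The convergence factor of an ellipse is known (Niethammer and Varga, 1983; see Azizian et al., 2020, App. C.2):
$$\rho(E(a,b,c))=\frac{a+b}{c+D},\qquad D=\sqrt{b^2+c^2-a^2}=\sqrt{b^2+\mu(a+c)} .$$
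Since $D-b\le2\mu c/D$, we get
$$1-\rho=\frac{\mu+D-b}{c+D}\le\frac{3\mu}D .$$
Thus $T(K)\ge D/(3\mu)\gtrsim T_0$.

**Truncated sectors.** Take $\delta=2\bar b$ and $L'=2L$. The inclusion is immediate, and $\Theta\asymp T_0$.

If $L\le4\mu$, then $T_0\lesssim1\le T(K)$. Otherwise, apply Lem. 1 with $(r_0,\varphi_0)=(L/2,\varphi)$. Use $k=1$ if $b\le2\mu$. If $b>2\mu$, use $k=2$ with $(r_1,\varphi_1)=(b/2,\pi/2)$. In both cases, $T(K)\gtrsim T_0$. ∎

### C.4 Proof of Cor. 1

We first check a classical fact, due to Asplund: a real matrix $A$ is $n$-cyclically monotone if and only if $W(A)$ lies in the closed sector $|\arg\lambda|\le\pi/n$. This is clear for $n=2$. For $n\ge3$, write a real cycle as $z_k=\sum_j\hat z_je^{2\pi ijk/n}$. Then
$$\sum_k\langle Az_k,z_k-z_{k+1}\rangle=n\sum_{j=1}^{n-1}\Re\big[(1-e^{-2\pi ij/n})\,\hat z_j^*A\hat z_j\big],$$
and $\arg(1-e^{-2\pi ij/n})=\pi/2-\pi j/n$. The sector condition makes every term nonnegative. For the converse, take $\hat z_1=v$ arbitrary, $\hat z_{n-1}=\bar v$ and all other coefficients zero, and use the symmetry of $W(A)$.

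If $F$ is $n$-cyclically monotone, then so is each of its Jacobians, as one sees by shrinking cycles to a point. So the class in (i) lies in $\mathcal F_K$ for $K=\Sigma(\mu,L,\pi/n,0)$. The class in (ii) lies in $\mathcal F_K$ for $K=\Sigma(\mu,L,0,b)$. Thm. 1 gives the upper bounds, because $\log(C\kappa^3)\lesssim\log(1/\varepsilon)$.

For these two shapes, the normal instances of Prop. 1 belong to the respective classes. Also, $K\supset[\mu,2\mu]$ implies $\rho(K)\gtrsim1$, so $T(K)-1\asymp T(K)$. This gives the lower bounds. ∎

### C.5 Proof of Thm. 2

Again let $\omega_0=0$ and $G=F-\mu\,\mathrm{Id}$. Set $r_0=\max_K|\lambda-\mu|$. If $r_0/\mu$ is below a large absolute constant, the gradient method divides the distance to $\omega^*$ by $4$ in $O(1)$ steps, and we are done. Otherwise, define
$$h=\log(r_0/\mu),\qquad k=\big\lceil\sqrt{h/\log h}\,\big\rceil,\qquad q=e^{h/k}\ge1/c_0,\qquad r_j=r_0q^{-j}\quad(0\le j\le k).$$
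Thus $r_k=\mu$. Let
$$\varphi_j=\max\{|\arg z|:\ z\in K-\mu,\ |z|\ge r_j\}.$$

By convexity and symmetry, $\mu+r_je^{i\varphi_j}\in K$. Lem. 1 therefore gives
$$\prod_{j=0}^{k-1}q^{1/\alpha(\varphi_j)}\le2(4/\pi)^k\,T(K).\tag{14}$$
With a single scale, the same lemma gives $T(K)\gtrsim e^{h/2}$, so $h\lesssim\ell$.

Every $z\in K-\mu$ satisfies $|\arg z|\le\varphi_j$ or $|z|\le r_j$. Hence $G\in\mathcal G(\varphi_j,r_j)$ for every $j$. Apply Prop. 2 with $R=r_{j-1}$ and $r=\delta=r_j$. It produces an $r_j$-solver from at most $Cq^{1/\alpha(\varphi_j)}\log q$ calls to an $r_{j-1}$-solver.

Starting from the basic $r_0$-solver, we obtain a $\mu$-solver. Its number of queries is at most
$$C(C\log q)^k\prod_{j=1}^kq^{1/\alpha(\varphi_j)}\le C(C\log q)^k\sqrt q\;T(K).$$
Here we used (14) and $1/\alpha(\varphi_k)-1/\alpha(\varphi_0)\le1/2$. Both $\log q$ and $k\log(C\log q)$ are $O(\sqrt{h\log h})$, so this number is at most $\widetilde T$.

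Call this solver repeatedly with center $y=0$, starting each call from the previous output. Each call divides the distance to $\omega^*$ by at least $4$. As in §C.3, the resulting method is an oblivious first-order method. After $t$ queries, its last completed output satisfies
$$\|\hat\omega_t-\omega^*\|\le4^{-\lfloor t/\widetilde T\rfloor}\|\omega_0-\omega^*\|\le4e^{-t/\widetilde T}\|\omega_0-\omega^*\| .\qquad∎$$
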